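# Sharp Convergence of a Relaxation-Type Sampling Method for Markov Random Image Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suwa and Sugimoto proposed a Metropolis-like sampler guided by the gray-level frequencies of an image. They showed that it converges to the Gibbs distribution when its gain is bounded. We give a necessary and sufficient condition on the gain, valid for random scan, and for raster scan with nondecreasing gain. We then determine the convergence time, up to a polynomial factor, for the ferromagnetic multilevel logistic (Potts) model on a rectangle with free boundary and bounded aspect ratio. For bounded gain, every number of gray-levels and every temperature below the critical one, this time is $L^{O(1)}e^{\Delta}$. Here $L$ is the longer side and $\Delta$ is the surface tension cost of the cheaper axis-parallel interface across the image. The result also covers the ordinary Metropolis algorithm and the Gibbs sampler.

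## 1 Introduction

The sampler of Suwa and Sugimoto [1] for a Markov random field (MRF) prefers gray-levels that are rarer in the current image than in a reference image. A gain $a(t)$ sets the strength of this preference, so the chain is inhomogeneous. Theorem 1 of [1] states that it converges to the Gibbs distribution when $a(t)$ is bounded. We ask which gains give convergence, and how long convergence takes.

The second question is the harder one, even for zero gain. The experiments of [1] use the multilevel logistic (MLL) model, that is, the Potts model, below its critical temperature. For two gray-levels on an $L\times L$ square with free boundary, the relaxation time is $e^{\tau L+o(L)}$, where $\tau$ is the surface tension. Martinelli [2] proved this at low temperature, and Cesi, Guadagni, Martinelli and Schonmann [3] proved it at every subcritical temperature. Ganguly and Gheissari [4] recently proved polynomial mixing for two levels with a constant boundary.

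With three or more levels the dynamics lacks the monotonicity used in [2], [3]. Lower bounds $e^{cL}$ on the torus, without the sharp constant, are due to Borgs, Chayes and Tetali [5] for many levels and to Gheissari and Lubetzky [6] in general. Nardi and Zocca [7] found the exponent on a fixed grid as the temperature tends to zero.

For free boundary and bounded aspect ratio, we obtain the exact exponent for every number of levels and every subcritical temperature, with an error of only $O(\log L)$. The proof has two parts. First, an arbitrary image is carried to a pure phase at less than the cost of a full interface. Second, one pure phase is carried to another by translating a random interface, one piece of logarithmic size at a time.

We use the path method of Jerrum and Sinclair [8], and the idea of sweeping a strip across the image from [2]. The structure of the interface comes from Campanino, Ioffe and Velenik [9]. Lemmas 1 and 2 are versions of results of Alexander [10], [11], proved here to cover unequal couplings. The $L^2$ estimates behind Theorem 1 are of a standard kind; see [12], [13].

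## 2 Gibbs Random Image Model

Let $S=\{1,\dots,N\}\times\{1,\dots,M\}$ with $M,N\ge2$, and put $n=MN$ and $L=\max(M,N)$. Let $\Lambda$ be a set of $K$ gray-levels, $2\le K\le n$. A Gibbs distribution on images $x\in\Lambda^S$ is $p(x)=Z^{-1}e^{-U(x)}$ with a finite energy $U$.

Let $H_s$ denote conditional expectation under $p$ given the levels outside the site $s$. With norms in $L^2(p)$, put
$$\mathcal E(h)=\sum_{s\in S}\|h-H_sh\|^2,\qquad \rho=\sup_{h\ \rm nonconstant}\frac{\operatorname{Var}_p h}{\mathcal E(h)}<\infty .$$
Thus $\rho$ is the relaxation time of the Gibbs sampler run at rate one per site.

The *MLL model with free boundary* has energy
$$U(x)=\sum_{e=\{s,s'\}}J_e\,\mathbf 1\{x_s\ne x_{s'}\}.\tag{1}$$
The sum is over nearest-neighbor edges of $S$, with $J_e=J_1>0$ on horizontal edges and $J_e=J_2>0$ on vertical ones. The temperature is below the critical one exactly when [15]
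$$(e^{J_1}-1)(e^{J_2}-1)>K.\tag{2}$$

The associated random-cluster model gives a configuration $\omega$ of open and closed edges the weight $K^{\#\text{open clusters}}\prod_{e\text{ open}}(e^{J_e}-1)$. Let $\psi$ be this measure on $S$, and $\phi$ its limit on $\mathbb Z^2$. A *dual path* is a path of faces that crosses only closed edges. Write $u\leftrightarrow^*v$ if one joins the faces $u$ and $v$. The surface tension is
$$\xi(z)=-\lim_{j\to\infty}j^{-1}\log\phi(u\leftrightarrow^*u+\lfloor jz\rfloor)$$
(see [9, Section 1.1.2]). We set
$$\tau_v=\xi(0,1),\qquad\tau_h=\xi(1,0),\qquad \Delta=\min(\tau_vM,\ \tau_hN).$$

## 3 Sampling from a MRF

### 3.1 The Metropolis-Like Sampling Method

Fix reference frequencies $\pi_o$ on $\Lambda$, a positive increasing function $f_g$, and a deterministic gain $a(t)\ge0$. At time $t$ a site $s$ is selected, either uniformly (*random scan*) or in a fixed cyclic order (*raster scan*).

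Let $x^{s,\lambda}$ be the current image $x$ with level $\lambda$ at $s$, and let $\pi(\lambda;x)$ be the relative frequency of $\lambda$ in $x$. The level $\lambda$ is proposed with probability
$$g(\lambda)=\frac{f_g(a(t)y_\lambda)}{\sum_{\lambda'\in\Lambda}f_g(a(t)y_{\lambda'})},\qquad y_\lambda=\pi_o(\lambda)-\pi(\lambda;x^{s,\lambda}),\tag{3}$$
and accepted with probability
$$\min\Big\{1,\ \frac{p(x^{s,\lambda})\,g(x_s)}{p(x)\,g(\lambda)}\Big\}.\tag{4}$$
This is the method of [1], with the generation probability normalized over the $K$ levels at the selected site. For $a\equiv0$ it is the Metropolis algorithm.

### 3.2 Convergence

The chain is *strongly ergodic* if its law tends to $p$ from every initial time and image. Define
$$b(t)=\frac{f_g\big(a(t)(\min\pi_o-1)\big)}{f_g\big(a(t)(\max\pi_o-1/n)\big)},\qquad b_*=\inf_t b(t).$$
The hypothesis $a(t)\le B$ of [1] gives $b_*\ge f_g(-B)/f_g(B)$.

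**Theorem 1.** *Let $p$ be any Gibbs distribution. Under random scan, or under raster scan with nondecreasing gain, the chain (3), (4) is strongly ergodic if and only if $\sum_tb(t)=\infty$. Under raster scan with arbitrary gain, it is strongly ergodic if $\sum_k\min_{kn\le t<(k+1)n}b(t)=\infty$.*

Let $T$ be the first time at which the chain, started at time $0$ from any image, is within total variation distance $1/4$ of $p$. Our main result is the following.

**Theorem 2.** *Let $p$ be the MLL model (1) with free boundary. Assume (2) and $L\le\kappa\min(M,N)$. There is $C=C(K,J_1,J_2,\kappa)$ such that*
$$L^{-C}e^{\Delta}\le\rho\le L^Ce^{\Delta},$$
*and, under either scan and for every gain with $b_*>0$,*
$$L^{-C}e^{\Delta}\le T\le b_*^{-1}L^Ce^{\Delta}.$$
*The lower bound on $T$ holds for every inhomogeneous Markov chain whose transitions preserve $p$ and change at most one site.*

Both theorems are proved in the APPENDIX.

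## 4 Application to the Experimental Model

The experiments of [1] use an exponential $f_g$. For $f_g=\exp$, the criterion of Theorem 1 reads
$$\sum_te^{-Da(t)}=\infty,\qquad D=1-\frac1n+\max\pi_o-\min\pi_o .$$
Hence the gain $a(t)=c\log(t+1)$ gives strong ergodicity exactly when $c\le1/D$.

The model in those experiments has $K=5$ and pair potentials $\mp0.867$ and $\mp1.042$. The couplings are therefore $1.734$ and $2.084$, and the left side of (2) is about $32.8$. So Theorem 2 applies to this model with free boundary. As the image grows, a bounded gain changes the convergence time by at most a polynomial factor, and no gain shortens it by more than that.

## 5 Conclusions

For random scan, and for raster scan with nondecreasing gain, we have replaced the boundedness assumption of [1] by an exact criterion. For the subcritical MLL model on free rectangles of bounded aspect ratio, a bounded gain gives $\log T=\Delta+O(\log L)$. We have not determined the power of $L$, and we have not treated periodic boundaries.

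## APPENDIX

**(Proof of Theorem 1)**

Let $P_s$ be the transition at time $t$ when $s$ is selected. The function $g$ does not depend on $x_s$, so $P_s$ is reversible for $p$. Every $y_\lambda$ lies in $[\min\pi_o-1,\ \max\pi_o-1/n]$, so $g\ge\beta:=b(t)/K$. For $x'=x^{s,\lambda}$, including $x'=x$,
$$P_s(x,x')\ge\beta\min\{1,p(x')/p(x)\}\ge\beta H_s(x,x').$$
Thus $P_s-\beta H_s$ is $1-\beta$ times a Markov kernel that preserves $p$ and changes only $s$. Splitting $h$ into $H_sh$ and $h-H_sh$ gives
$$\|P_sh\|^2\le\|h\|^2-\beta\|h-H_sh\|^2.\tag{A1}$$

Let $1+h_t$ be the density of the chain with respect to $p$. Under random scan, (A1) and convexity give
$$\|h_{t+1}\|^2\le\Big(1-\frac{b(t)}{Kn\rho}\Big)\|h_t\|^2.\tag{A2}$$

Under raster scan, consider one sweep $s_1,\dots,s_n$, indexed from time $0$, and let $b$ be the minimum of $b(t)$ over it. Put $d_k=\|(I-H_{s_k})h_{k-1}\|$. Then $\|h_k-h_{k-1}\|\le2d_k$, so $\|(I-H_{s_k})h_0\|\le2\sum_jd_j$. Hence $\mathcal E(h_0)\le4n^2\sum_jd_j^2$, and (A1) gives
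$$\|h_n\|^2\le\Big(1-\frac{b}{4Kn^2\rho}\Big)\|h_0\|^2.\tag{A3}$$
If $a$ is nondecreasing then $b(t)$ is nonincreasing, and the two series in Theorem 1 diverge together. This proves all the sufficiency claims.

Conversely, let $x$ be the constant image at a level $\lambda$ minimizing $\pi_o$. At $x$ we have $g(\lambda)\le b(t)$, so by (4) the chain leaves $x$ with probability at most $b(t)/p(x)$. If $\sum b(t)<\infty$, a chain started at $x$ late enough stays there forever with probability greater than $p(x)$. ∎

### A.1 Preliminaries for Theorem 2

Constants $c,C>0$ depend only on $K,J_1,J_2,\kappa$. We may take $L$ large, since enlarging $C$ covers the other sizes. Exchanging the axes if necessary, assume $\Delta=\tau M$ with $\tau=\tau_v$.

The *dual clusters* of a rectangle are the components of its closed edges, where two edges are adjacent if they are sides of a common unit square of the rectangle. We use the following published facts.

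**(F1)** [14] Random-cluster measures satisfy the FKG inequality, the domain Markov property and monotonicity in the boundary condition. They have *finite energy*: given all other edges, each state of an edge has probability at least some $\theta>0$. The measure $\phi$ is invariant under translations and axis reflections. Giving independent uniform levels to the open clusters of $\omega\sim\psi$ produces $x\sim p$. We write $\mathbb P$ for the joint law. Given $x$, the edges are independent, and $e$ is closed with probability at least $e^{-J_e}$.

**(F2)** [15, Corollary 1.3], [16, Theorem 1.2], with planar duality. Under (2), in a square of radius $j$ with any boundary condition, a dual path joins the center to the boundary with probability at most $Ce^{-cj}$. By conditioning on the outermost open circuit, it follows that the boundary condition changes the probability that a central edge is open by at most $Ce^{-cj}$.

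**(F3)** [9, Theorems A–C and Section 1.2], whose hypothesis is supplied by (F2). The function $\xi$ is a norm with strictly convex unit ball, and $\phi(u\leftrightarrow^*v)\le e^{-\xi(v-u)}$. If $v$ lies $j$ steps directly below $u$, then
$$\phi(u\leftrightarrow^*v)\ge cj^{-1/2}e^{-\tau j}.$$
Given this connection, the dual cluster has width at most $C\sqrt j$ with probability at least $1/2$. With conditional probability tending to one, it is a chain of pieces of diameter at most $C\log j$, running from $u$ to $v$. Consecutive pieces share a *cut vertex*, which is the only face of the cluster in its row.

By reflection symmetry and strict convexity,
$$\xi(z_1,z_2)\ge\tau|z_2|,\qquad \xi(z_1,z_2)\ge\tau|z_2|+c_\varepsilon|z_1|\quad\text{if }|z_1|\ge\varepsilon|z_2|,\tag{A4}$$
where $c_\varepsilon>0$ for each $\varepsilon>0$.

**Lemma 1.** *In a rectangle with sides at least $C$ and any boundary condition, a given edge lies in a dual cluster of at least $j$ edges with probability at most $Ce^{-cj}$.*

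*Proof.* Call a $k\times k$ square bad if it has a dual cluster of diameter at least $k/10$. We first show that this has probability $o(1)$ as $k\to\infty$, uniformly in the boundary condition.

Put $l=\lceil\log^2k\rceil$. By (F2), outside an event of probability $o(1)$, such a cluster stays within distance $l$ of the boundary. It then crosses lengthwise one of a bounded number of $(k/50)\times l$ rectangles lying along the sides, away from the corners.

Place $ck/l$ disjoint squares of side $4l$ along such a rectangle. In each, consider the central line of edges perpendicular to the side. Require that its first $k_0$ edges be open, and that for $k_0<y\le l+1$ no dual path run from its $y$-th edge to distance $y/2$. These events are increasing. For a large constant $k_0$, (F1) and (F2) show that they all hold with probability at least $c$, whatever happens outside the small square. Together they block the crossing. So the crossing has probability at most $(1-c)^{ck/l}=o(1)$.

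Now fix $k$ large. Cover the given rectangle by $k\times k$ subsquares with bounded overlap, so that the part of the rectangle within $k/5$ of any point lies in one of them. A dual cluster with $j\ge Ck^2$ edges produces a connected family of at least $cj/k^2$ bad squares. A fixed fraction of these are disjoint. There are at most $C^i$ connected families of $i$ squares through a given square, so a union bound completes the proof. ∎

Fix $R=\lceil C_0\log L\rceil$ with $C_0$ large. By Lemma 1, a subrectangle of $S$ with sides at least $C$ has a dual cluster of $R$ or more edges with probability at most $L^{-10}$, under any boundary condition.

**Lemma 2.** *Let $F$ depend on the edges of a rectangle $B$ with sides at most $3L$, and let $F'$ depend on edges at distance at least $R$ from $B$. Then*
$$\tfrac14\phi(F)\phi(F')\le\phi(F\cap F')\le4\phi(F)\phi(F').$$

*Proof.* Let $\alpha$, $y$ and $z$ denote configurations in $B$, in the annulus at distances $R/3$ to $2R/3$ from $B$, and at distance at least $R$. Let $\mathcal O$ be the set of $y$ containing an open circuit around $B$.

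By (F2), $\phi(\mathcal O)\ge5/6$. By (F2) and a monotone coupling, summed over the edges of the annulus, the law of $y$ given $(\alpha,z)$ is within total variation $1/6$ of its unconditional law.

Let $Z(\alpha,y,z)$ be the random-cluster weight with boundary condition $z$, summed over the unspecified edges, and put $Z(\alpha,z)=\sum_yZ(\alpha,y,z)$. For $y\in\mathcal O$, the weight is a function of $(\alpha,y)$ times a function of $(y,z)$. The Cauchy–Schwarz inequality therefore gives
$$Z(\alpha,z)Z(\alpha',z')\ge\Big(\sum_{y\in\mathcal O}\sqrt{Z(\alpha,y,z')Z(\alpha',y,z)}\Big)^2\ge\tfrac14Z(\alpha,z')Z(\alpha',z).$$
The last step holds because the two conditional laws of $y$ have common mass at least $1/2$ on $\mathcal O$. Summing over $\alpha'$ and normalizing gives $\phi(\alpha\mid z)\ge\frac14\phi(\alpha\mid z')$ for all $z,z'$, which implies the claim. ∎

**Lemma 3.** *Let $Z_0,\dots,Z_m$ be a random sequence of images with $m\le L^3$. Suppose that on an event $\mathcal S$ any two consecutive images agree outside some horizontal or vertical strip of width at most $w$. Suppose also that $\sum_t\Pr[Z_t=x,\ \mathcal S]\le\Theta\,p(x)$ for all $x$. Then*
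$$E\big[(h(Z_0)-h(Z_m))^2;\ \mathcal S\big]\le L^Ce^{Cw}\,\Theta\,\mathcal E(h).$$

*Proof.* For such a strip $B$, let $h_B$ be the conditional mean of $h$ given the levels outside $B$. Fix those levels and draw two independent conditional samples. Turn one into the other site by site, in an order whose initial segments are joined to the rest of $B$ by at most $w+1$ edges. Each intermediate image has law at most $e^{Cw}$ times the conditional law.

If $x,x'$ differ only at $s$, then $|h(x)-h(x')|\le|h-H_sh|(x)+|h-H_sh|(x')$. Cauchy–Schwarz now gives $\|h-h_B\|^2\le L^Ce^{Cw}\mathcal E(h)$.

Put $G=\sum_B(h-h_B)^2$, a sum over at most $2L^2$ strips. On $\mathcal S$ we have $(h(Z_t)-h(Z_{t+1}))^2\le2G(Z_t)+2G(Z_{t+1})$. Apply Cauchy–Schwarz along the sequence. ∎

### A.2 Reaching a Pure Phase

Call an open cluster *large* if its diameter exceeds $R'=C_1\log L$. Here $C_1$ is so large that $R'$ exceeds both $2R$ and twice the diameter bound for the pieces in (F3), for $j\le L$. We need the following observation.

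**(O)** *Let $\Gamma$ be a union of dual clusters of $S$, and suppose all other dual clusters have fewer than $R$ edges. Then each component of the graph $S\setminus\Gamma$ contains at most one large open cluster.*

Indeed, two open clusters are separated by a minimal cutset of closed edges, which by planarity lies in one dual cluster. If both open clusters are large, the cutset has at least $R$ edges, so it lies in $\Gamma$.

Define the *pure phase* $p_\lambda$ as follows. Condition $\psi$ on all dual clusters having fewer than $R$ edges. Give the large open cluster the level $\lambda$, and the other clusters independent uniform levels. By (O), the joint law of edges and levels is at most $2K\,\mathbb P$.

Divide $S$ into horizontal *bands*, each of between $\sqrt L$ and $2\sqrt L$ rows. There are at least $c\sqrt L$ of them. Put $w=\lceil L^{2/5}\rceil$. For $1\le k\le N-5w$, let
$$\ell=\{s\in S:s_1\le k\},\qquad r=\{s\in S:s_1\ge k+5w\}.$$
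Divide the gap between $\ell$ and $r$ into five vertical *zones* of width $w$, numbered from the left.

For a band $I$ and a level $\lambda$, let $G_2$ be the event that zone 2 of $I$ has an open top–bottom crossing of level $\lambda$. Define $G_4$ likewise. Let $H$ be the event that $I'\cap\ell$ has a dual cluster of at least $R$ edges for every band $I'$.

**Lemma 4.** *For all $\sigma\in\Lambda^\ell$ and $\sigma'\in\Lambda^r$, each of the products*
$$\mathbb P(x_\ell=\sigma,G_2)\,\mathbb P(x_r=\sigma',G_4),\qquad p(x_\ell=\sigma)\,\mathbb P(x_r=\sigma',H)$$
*is at most $e^{\tau M-c\sqrt L}\,p(x_\ell=\sigma,x_r=\sigma')$.*

*Proof.* *Step 1: reduction to edges.* We represent prescribed levels by a disconnection event, as in [17], [6]. For $V\subset S$, let $\psi^V$ be the random-cluster measure on the edges of $S$ not inside $V$, with $V$ contracted to a point. Let $E_\sigma$ be the event that no open path of these edges joins sites of $V$ with different prescribed levels. Paths are always taken in the uncontracted lattice.

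Summing the joint weights over the other levels and the edges inside $V$ gives, for any event $F$ on the remaining edges,
$$\mathbb P(x_V=\sigma,F)=z_V(\sigma)\,\psi^V(E_\sigma\cap F),\qquad z_V(\sigma)=e^{-U_V(\sigma)}\,\psi[K^{-k_V}].\tag{A5}$$
Here $U_V$ is the energy of the edges inside $V$, and $k_V$ is the number of open clusters meeting $V$. The function $k_V$ is decreasing, and $k_{\ell\cup r}\le k_\ell+k_r$. So FKG gives
$$z_{\ell\cup r}(\sigma,\sigma')\ge z_\ell(\sigma)z_r(\sigma').\tag{A6}$$

*Step 2: cutting the gap.* Consider the first product. Delete the $O(w)$ edges in the gap that join $I$ to the other rows. This divides the gap into the band part, also called $I$, and at most two outer parts. Let $\nu$ be $\psi^{\ell\cup r}$ conditioned on the deleted edges being closed. The parts share only the contracted vertex, so they are independent under $\nu$.

For an outer part $P$, define three decreasing events:

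- $A^P$: no open path in zones 1–3 of $P$ joins sites of $\ell$ with different levels.
- $B^P$: the same for zones 3–5 and $r$.
- $D^P$: zone 3 of $P$ has no open left–right crossing.

Together they exclude any open path in $P$ between sites of $\ell\cup r$ with different levels.

For the band part, let $A^I$ be the following event in zones 1–2. No open path there joins sites of $\ell$ with different levels, and some open top–bottom crossing of zone 2 is joined there to no site of $\ell$ of level other than $\lambda$. Define $B^I$ symmetrically in zones 4–5.

On $A^I$, an open path in the band part that starts in $\ell$ at a level other than $\lambda$ cannot reach that crossing, so it stays in zones 1–2. Hence $A^I\cap B^I$ also excludes open paths between different levels. By finite energy and FKG,
$$\psi^{\ell\cup r}(E_{\sigma,\sigma'})\ge e^{-Cw}\,\nu(A^I\cap B^I)\prod_{P\text{ outer}}\nu(A^P)\nu(B^P)\nu(D^P).\tag{A7}$$

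*Step 3: decoupling.* Write $\approx$ for equality up to a factor $e^{\pm Cw}$. Let $F_\ell^0$ be the event that the edges leaving $S$ from $\ell$ are closed. Let $F_\ell$ require in addition that the edges inside $\ell$ be open. Define $F_r^0$ and $F_r$ likewise. For events on the undeleted edges of the gap, finite energy gives
$$\nu\approx\phi(\cdot\mid F_\ell\cap F_r),\qquad\psi^\ell\approx\phi(\cdot\mid F_\ell\cap F_r^0),\qquad\psi^r\approx\phi(\cdot\mid F_\ell^0\cap F_r).$$
Indeed, only $O(w)$ prescribed edges have been dropped, and identifying $\ell$ with $r$ changes weights by at most a factor $K$. The last relation also holds for events involving edges inside $\ell$.

Let $A$ and $B$ be the intersections of the events $A^P$ and $B^P$ over all parts, including $I$. Each zone is wider than $R$, so Lemma 2 gives
$$\nu(A)\approx\phi(A\mid F_\ell)\approx\psi^\ell(A),\qquad\nu(B)\approx\psi^r(B),$$
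$$\nu(A^I\cap B^I)\approx\nu(A^I)\nu(B^I),\qquad\nu(D^P)\approx\phi(D^P).$$

Suppose $P$ has $j$ rows. Divide a vertical dual segment of length $j$ in the middle of zone 3 into $O(L^{1/3})$ segments of length at most $L^{2/3}$. Join the ends of each by a dual path within horizontal distance $w/3$. By (F3) and FKG,
$$\phi(D^P)\ge e^{-\tau j-CL^{1/3}\log L}\ge e^{-\tau j-Cw}.$$
The outer parts have at most $M-\sqrt L$ rows in total. So (A7) becomes
$$\psi^{\ell\cup r}(E_{\sigma,\sigma'})\ge e^{-\tau(M-\sqrt L)-Cw}\,\psi^\ell(A)\,\psi^r(B).$$
The event $\{x_\ell=\sigma\}\cap G_2$ implies $A$, and $\{x_r=\sigma'\}\cap G_4$ implies $B$. Since $w=o(\sqrt L)$, (A5) and (A6) give the first bound.

*Step 4: the second product.* Treat the whole gap as a single outer part. The same argument gives
$$\psi^{\ell\cup r}(E_{\sigma,\sigma'})\ge e^{-\tau M-Cw}\psi^\ell(A)\psi^r(B).$$
Lemma 2 also gives $\psi^r(B\cap H)\approx\psi^r(B)\,\phi(H\mid F_\ell^0)$. Applying Lemma 1 to the bands one after another shows that $\phi(H\mid F^0_\ell)\le e^{-c\sqrt L}$. Conclude again by (A5) and (A6). ∎

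**Lemma 5.** *There is a uniformly distributed label $\lambda^*\in\Lambda$, determined by $(X,\omega)\sim\mathbb P$, such that for every $h$, with $m_\lambda=E_{p_\lambda}h$,*
$$E(h(X)-m_{\lambda^*})^2+\frac1K\sum_\lambda\operatorname{Var}_{p_\lambda}h\le e^{\tau M}\mathcal E(h).$$

*Proof.* The *lifetime* of a band is the largest $k\le N$ such that its first $k$ columns have no dual cluster of $R$ or more edges. Let $I$ be the first band of maximal lifetime, and let $k^*$ be that lifetime.

If $k^*>5w$, the first $k^*$ columns of $I$ have an open left–right crossing, and each zone within them has an open top–bottom crossing. These crossings intersect, so they have a common level, which we call $\lambda^*$. If $k^*\le5w$, put $\lambda^*=X_{(1,1)}$. By symmetry among the levels, $\lambda^*$ is uniform.

Draw $Y_\lambda\sim p_\lambda$ for each $\lambda$, independently of $(X,\omega)$, and put $Y=Y_{\lambda^*}$. The left side of the claim equals $E(h(X)-h(Y))^2$.

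For $1\le k\le N-5w$, let $Z_k$ equal $Y$ on $\ell$ and $X$ on $r$, with the gap filled from the conditional law under $p$. Form the sequence consisting of $X$, then the $Z_k$ with $k\le k^*-5w$ or $k>k^*$ in increasing order, then $Y$. Consecutive images agree outside a vertical strip of width at most $11w$.

Suppose $k\le k^*-5w$. Then $(X,\omega)$ satisfies $G_4$ for $(I,\lambda^*)$. Also $Y_\lambda$, with its edge configuration, satisfies $G_2$ for level $\lambda$ and every band. Summing the first bound of Lemma 4 over bands and levels gives
$$\Pr[Z_k=x,\ k\le k^*-5w]\le CL\,e^{\tau M-c\sqrt L}p(x).$$
If $k>k^*$, then $H$ holds, and the second bound of Lemma 4 gives the same estimate for $\Pr[Z_k=x,\ k>k^*]$. The laws of $X$ and $Y$ are at most $2Kp$. Lemma 3 now yields the constant $L^Ce^{Cw}e^{\tau M-c\sqrt L}\le e^{\tau M}$. ∎

### A.3 Passing Between Pure Phases

**Lemma 6.** *For all $h$ and all levels $\lambda,\lambda'$, we have $(m_\lambda-m_{\lambda'})^2\le L^Ce^{\tau M}\mathcal E(h)$.*

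*Proof.* Fix $\varepsilon>0$ with $\theta^{7\varepsilon}\ge e^{-\tau}$.

*Step 1: a regular interface.* Take faces $u,v$ on one vertical line, in the top and bottom rows of faces of $S$. Let $Q$ be $\phi$ conditioned on $u\leftrightarrow^*v$ and on the width bound in (F3). By a *slab* we mean a set of consecutive rows, restricted to horizontal distance at most $L$ from $u$.

If $F_1,F_2$ depend on slabs of heights $t_1,t_2$ that are at least $R$ apart, then
$$Q(F_1\cap F_2)\le L^Ce^{\tau(t_1+t_2)}\phi(F_1)\phi(F_2).\tag{A8}$$
To see this, remove the $R$-neighborhoods of the two slabs. At most three slabs remain between $u$ and $v$, of total height at least $M-t_1-t_2-CR$. Each must be crossed vertically by a dual path. Factor the events by Lemma 2, bound the crossings by (F3) and (A4), and divide by the lower bound in (F3). The same argument applies when one slab is absent.

With $Q$-probability at least $1/2$, the dual cluster of $u$ is a chain as in (F3) and has the following two properties, for a large constant $C_2$.

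(i) Two cut vertices at vertical distance $t$ are at horizontal distance at most $\varepsilon t+C_2\log L$.

(ii) Between the first and last cut vertices, any $3R$ consecutive rows contain at most $C_2\log L$ edges of the cluster.

For (i), two cut vertices are connected within the slab between them. By (A8) and (A4), a violation has probability at most $L^{C-c_\varepsilon C_2}$. For (ii), the edges in question belong to a connected subchain in a slab of height $O(\log L)$. By (A8) and Lemma 1, a violation has probability at most $L^{C-cC_2}$.

Sample the cluster from $Q$ conditioned on these properties. Let $v_0,\dots,v_m$ be its cut vertices from top to bottom, and let $\gamma_i$ be the piece between $v_{i-1}$ and $v_i$. Replace the two end pieces by vertical dual segments, of length $O(\log L)$, that leave $S$ through its top and bottom. Let $T_i$ be the top segment together with $\gamma_1,\dots,\gamma_i$. Let $B_i$ be $\gamma_{i+1},\dots,\gamma_m$ together with the bottom segment.

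*Step 2: moving the interface.* We construct edge sets $\Gamma_t$ in $S$, identifying edges with their duals. Translate the chain horizontally so that its distance from the left side is $2R+O(1)$. Let $v_z$ be a leftmost cut vertex. Let $c_i$ be the horizontal dual segment from $v_i$ out through the left side.

- *Entry.* Start with $\emptyset$. Take $T_i\cup c_i$ for $i=0,\dots,z$. Then take $T_z\cup c_z\cup B_j\cup c_j$ for $j=m,m-1,\dots,z+1$. Then take the whole chain.
- *Translation.* For $i=0,\dots,m$, take $T_i$ shifted one step right, $B_i$ unshifted, and the horizontal dual edge joining them. Then take the whole shifted chain. Repeat until the chain is at distance $2R+O(1)$ from the right side.
- *Exit.* Perform the entry procedure for the right side in reverse order, using a rightmost cut vertex. This ends with $\emptyset$.

There are $O(L^2)$ steps, and each $\Gamma_t$ has at most two dual components.

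Fix a simple dual path through each piece. With the straight segments, these paths separate a *swept set* $W_t\subset S$ from its complement. It starts as $\emptyset$, grows from the left corners, is the left side of the chain during translation, and ends as $S$. Consecutive pairs $(\Gamma_t,W_t)$ agree outside a horizontal strip of height $O(\log L)$. The graph $S\setminus\Gamma_t$ has at most three components apart from those enclosed by a single piece.

*Step 3: the cost.* Let $[\Gamma]$ be the event that $\Gamma$ is a union of dual clusters of $S$. It prescribes that the edges of $\Gamma$ be closed and that all other edges adjacent to them be open. We claim that for every $\Gamma$,
$$\sum_t\Pr[\Gamma_t=\Gamma]\le L^Ce^{\tau M}\psi([\Gamma]).\tag{A9}$$

Each $\Gamma_t$ consists of at most two translated subchains and some straight segments. Specify the translations and the end rows of the subchains. There are at most $L^C$ choices. Let $t_1,t_2$ be the heights of the subchains, with height zero for an absent one, and put $d=M-t_1-t_2$. By (i) and the choice of $v_z$, the straight segments have total length at most $\varepsilon d+C\log L$.

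Remove $R$ rows from both ends of each subchain. Let $F_1,F_2$ be the prescriptions made by $[\Gamma]$ in the two remaining slabs. The configuration from which the chain was sampled satisfies horizontal translates of $F_1$ and $F_2$. By (A8), the probability of producing $\Gamma$ with the specified data is at most
$$L^Ce^{\tau(M-d)}\phi(F_1)\phi(F_2).$$

Each edge is adjacent to at most six others. So, by (ii), $[\Gamma]$ prescribes at most $7\varepsilon d+C\log L$ edges beyond those of $F_1,F_2$. The edges of $F_1$ and $F_2$ are at distance at least $R$ from each other and from the boundary of $S$. Lemma 2 and finite energy give
$$\psi([\Gamma])\ge L^{-C}\theta^{7\varepsilon d}\phi(F_1)\phi(F_2)\ge L^{-C}e^{-\tau d}\phi(F_1)\phi(F_2).$$
This proves (A9).

*Step 4: the images.* Given the chain, draw $\omega_t\sim\psi(\cdot\mid[\Gamma_t])$. Give the large open clusters inside $W_t$ the level $\lambda'$, and the other large clusters the level $\lambda$. Give the remaining clusters independent uniform levels. Call the resulting image $Z_t$.

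The dual of $\psi$ is a random-cluster measure on the graph formed by the unit faces of $S$ and one outer vertex. Given $[\Gamma]$, the unprescribed dual edges follow the random-cluster measure on this graph with the set $V(\Gamma)$ of unit faces touched by $\Gamma$ deleted. That measure is dominated by the unconditioned one. Hence, with probability at least $1-L^{-10}$, all dual clusters outside $\Gamma_t$ have fewer than $R$ edges. Call $\omega_t$ *good* in this case. By (O), a good $\omega_t$ has at most three large open clusters.

We now couple $\omega_t$ and $\omega_{t+1}$. On their unprescribed edges, both dual measures are dominated by the one with only $V(\Gamma_t)\cap V(\Gamma_{t+1})$ deleted. Couple all three monotonically, edge by edge, while exploring the dual clusters of the dominating configuration from $V(\Gamma_t)\triangle V(\Gamma_{t+1})$. Do not explore through the outer vertex.

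When the exploration ends, the explored faces are attached to the rest only through the outer vertex. So the two remaining conditional laws coincide, and we complete $\omega_t$ and $\omega_{t+1}$ identically. By Lemma 1, they agree outside a horizontal strip of height $O(\log L)$ with probability at least $1-L^{-10}$.

Give the same level to each non-large cluster common to both configurations. A site farther than $R'+1$ from the strip lies either in such a cluster or in a large cluster of both configurations. In both cases it has the same level in $Z_t$ and $Z_{t+1}$.

Glue these couplings together. Let $\mathcal S$ be the event that all of them succeed and all $\omega_t$ are good. Then $\Pr[\mathcal S]\ge1/2$.

A given $\omega$ belongs to $[\Gamma]$ for at most $CL^4$ sets $\Gamma$ with at most two dual components. By (A9),
$$\sum_t\Pr[\omega_t=\omega]\le L^Ce^{\tau M}\psi(\omega).$$
Prescribing the levels of at most three clusters costs a further factor of at most $K^3$. So Lemma 3 applies with strips of width $O(\log L)$ and $\Theta=L^Ce^{\tau M}$.

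Restricted to $\mathcal S$, the first image has law at most $p_\lambda$ and the last has law at most $p_{\lambda'}$. Therefore
$$\tfrac12(m_\lambda-m_{\lambda'})^2\le3\operatorname{Var}_{p_\lambda}h+3\operatorname{Var}_{p_{\lambda'}}h+L^Ce^{\tau M}\mathcal E(h).$$
Lemma 5 bounds the two variances. ∎

**(Proof of Theorem 2)**

*Upper bounds.* Lemmas 5 and 6 give
$$\operatorname{Var}_ph\le2E(h(X)-m_{\lambda^*})^2+2\max_{\lambda,\lambda'}(m_\lambda-m_{\lambda'})^2\le L^Ce^{\Delta}\mathcal E(h).$$
Thus $\rho\le L^Ce^\Delta$. From any initial image, $\|h_0\|^2\le1/\min p\le e^{Cn}$. So (A2) and (A3) give
$$T\le Cn^4\rho/b_*,\tag{A10}$$
which is the required upper bound on $T$.

*Lower bounds.* Let $S'$ be $S$ with $R$ rows or columns removed at each side. Let $\mathcal B$ be the event that $S'$ lacks an open crossing in at least one of the two directions. On $\mathcal B$ a dual path crosses $S'$. By Lemma 2, (F3), (A4) and the horizontal analogue of (A4),
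$$\psi(\mathcal B)\le4\phi(\mathcal B)\le L^Ce^{-\Delta}.$$

Let $\mathcal A_\lambda$ be the set of images in which sites of level $\lambda$ cross $S'$ in both directions. These sets are disjoint, and outside $\mathcal B$ one of them occurs. By symmetry, $1/(2K)\le p(\mathcal A_\lambda)\le1/2$.

Let $\partial\mathcal A_\lambda$ consist of the images $x\in\mathcal A_\lambda$ that can leave $\mathcal A_\lambda$ by a change at some site $s(x)$. Given such an $x$, all edges at $s(x)$ are closed with probability at least $e^{-2J_1-2J_2}$. In that case $\mathcal B$ occurs. Otherwise $S'$ would have open crossings in both directions that avoid $s(x)$, and these would have level $\lambda$ and survive the change. Hence $p(\partial\mathcal A_\lambda)\le C\psi(\mathcal B)$.

Take any chain whose transitions preserve $p$ and change at most one site, and start it from $p(\cdot\mid\mathcal A_\lambda)$. Its law is at most $2Kp$ at all times. So it leaves $\mathcal A_\lambda$ by time $t$ with probability at most $2Kt\,p(\partial\mathcal A_\lambda)$. At time $T$ it is outside $\mathcal A_\lambda$ with probability at least $1/4$. This gives $T\ge L^{-C}e^\Delta$.

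Finally, (A10) with $a\equiv0$ gives $\rho\ge L^{-C}e^\Delta$. ∎
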